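# Accelerated Nash Equilibrium Seeking for Open Multi-Coalition Games with Separable Curvature: A Reshuffled-Stepsize-Based Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much uncoordinated stepsizes alone can speed up projected gradient play in strongly monotone games among $N$ coalitions with exact gradients. A common stepsize needs order $\kappa^2$ iterations, where $\kappa$ is the condition number. We show that $O(\kappa^{3/2}\log(1/\varepsilon))$ rounds suffice if each coalition takes one step per round in a freshly shuffled order. This holds for constrained general-sum games with $\ln N\le\sqrt\kappa$ and separable curvature, meaning that a coalition's Hessian in its own decision does not depend on its rivals. All quadratic games have this property. A matching lower bound shows that the optimal convergence time is $\Theta(\min\{\kappa^2,N\kappa^{3/2}\})$ iterations among nonnegative schedules made of i.i.d. rounds with fixed, bounded stepsize totals. For fixed $N$, we also find the order of the critical dwell time between adversarial membership changes. The acceleration survives dwell times above $C\kappa$. Below $c\kappa$, no schedule with stepsizes between zero and the inverse Lipschitz constant can both avoid large overshoot and beat $\kappa^2$. Finally, on unconstrained quadratic games, negative stepsizes reduce the convergence time to $O(N\kappa)$.

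## I. Introduction

In a multi-coalition game, the members of each coalition minimize a shared cost while the coalitions compete [1], [2]. Many distributed algorithms for such games have two parts. A communication layer estimates each coalition's gradient, and a decision layer takes a projected step along that estimate. In an open system, both layers must work while agents arrive and depart [3], [4].

Lei et al. [5] recently introduced open multi-coalition games and gave a gradient tracker whose conservation law survives departures. Their agents use uncoordinated stepsizes, and they propose a piecewise constant schedule to reduce the slowdown caused by diminishing steps. This raises a basic question about the decision layer. How fast can stepsize design make it, and does the gain persist when the membership changes?

Let $\kappa$ be the ratio of the Lipschitz constant to the strong monotonicity constant. Gradient play with a common stepsize needs order $\kappa^2$ iterations. Order $\kappa$ is attainable by changing the update, for example to the extragradient method [6], and cyclic block methods also use extrapolation [7].

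Acceleration of the unchanged update has been studied mainly for two-player zero-sum problems. Without constraints, alternating steps give order $\kappa$ locally [8] and $O(\kappa^{3/2})$ globally [9], and negative stepsizes give order $\kappa$ [10]. These analyses use the saddle function, which a general-sum game lacks. Related work treats alternation in matrix games [11] and stepsize schedules for the extragradient method [12]. Random orders are known to stabilize multi-block ADMM [13], and reshuffling of cost components has been used in Nash equilibrium (NE) seeking [14]. We are not aware of a published bound below $\kappa^2$ for plain gradient play that covers even the constrained quadratic general-sum games.

This paper makes three contributions.

1. **Acceleration.** Reshuffling the order of the coalitions gives an $O(\kappa^{3/2})$ round complexity for constrained games with separable curvature and $\ln N\le\sqrt\kappa$ (Theorem 1). The couplings may be nonlinear. The algorithm stores no past gradient or iterate.

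2. **Optimality.** Among nonnegative round-based schedules, which include periodic schedules with bounded totals per period, the optimal convergence time on these games is $\Theta(\min\{\kappa^2,N\kappa^{3/2}\})$ (Theorem 2). The sign restriction is essential, since negative steps reach $O(N\kappa)$ on unconstrained quadratic games (Theorem 5).

3. **A threshold for openness.** For fixed $N$, the critical dwell time is of order $\kappa$ (Theorems 3 and 4). Above it, the acceleration survives adversarial membership changes, even though many changes may occur within one convergence time. Below it, no schedule with steps in $[0,1/L]$, where $L$ is the Lipschitz constant, beats $\kappa^2$ without large overshoot. This includes nonperiodic schedules.

We assume that each coalition has its exact gradient, which is the quantity that the tracker of [5] estimates. The communication needed to obtain it is not counted.

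Section II fixes notation and Section III states the model. Section IV gives the algorithm and Section V the results. Section VI contains an example and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and $\mathrm{Proj}_S$ is the projection onto a closed convex set $S$. For a block vector $x=\mathrm{col}(x_1,\dots,x_N)$, the vector $\Pi_ix$ keeps block $i$ and has zeros elsewhere. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

## III. Problem Formulation

### A. Open Multi-Coalition Game Model

There are $N$ coalition slots, some of which may be vacant. Coalition $i$ chooses the joint decision $x_i$ of its agents from a nonempty closed convex set $\Omega_i$. It minimizes the sum $f_i(x_i,x_{-i})$ of its agents' costs. Put $\Omega=\prod_i\Omega_i$ and $F=\mathrm{col}(\nabla_if_i)$. The game is *quadratic* if $F$ is affine.

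An *event* is a change of membership between two iterations. As in [5], it may change the costs of the remaining agents. The decision vector is assumed to be feasible after each event. Let $x^*$ be the NE of the current game and let $e(t)=x(t)-x^*$. Two parameters describe the events.

- The *jump size* is at most $b$ if no event increases $\|e\|$ by more than $b$. This accounts for the shift of the NE and the initial errors of newcomers.
- The *dwell time* is at least $\tau$ if every window of $\tau$ consecutive iterations contains at most four events. This is an average dwell time condition in the spirit of [15].

### B. Stepsize Mechanism

We study projected gradient play,

$$x_i(t+1)=\mathrm{Proj}_{\Omega_i}\big(x_i(t)-\eta_i(t)\nabla_if_i(x(t))\big).\tag{1}$$

A *schedule* is an array $(\eta_i(t))$, possibly random. It may depend on $N$ and on the constants of the game class, but not on the particular game or the trajectory. A coalition with $\eta_i(t)=0$ evaluates no gradient at iteration $t$.

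A schedule is *round-based with bound $B\ge1$* if it satisfies the following conditions.

1. It consists of i.i.d. rounds of $P$ iterations, where $P$ is arbitrary.
2. In each round, the stepsizes of coalition $i$ sum to a deterministic number $h_i\in(0,B/L]$. The totals $h_i$ may differ.

A schedule has *convergence time* $T$ on a class of games if $\mathbb E\|e(t)\|^2=O(\exp(-t/T))$ as $t\to\infty$, for each fixed game in the class and each starting point.

**Remark 1.** Take $F(x)=(\mu x_1+\omega x_2,\ \mu x_2-\omega x_1)$ with $\mu^2+\omega^2=L^2$. A common real stepsize $\eta$ multiplies $\|e\|^2$ by $1-2\eta\mu+\eta^2L^2\ge1-\mu^2/L^2$. Hence no common schedule improves on order $\kappa^2$, where $\kappa=L/\mu$. The constant stepsize $\mu/L^2$ attains this order.

## IV. Distributed Algorithm

The algorithm has three layers.

**Algorithm 1: Reshuffled-stepsize NE seeking**

> **Initialization layer.** An entering agent chooses any feasible decision.
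>
> **Timing layer.** In each round, every slot $i$ independently draws a time $\theta_i$, uniform on $[0,1]$.
>
> **State update layer.** At time $\theta_i$, the coalition in slot $i$ sets $x_i\leftarrow\mathrm{Proj}_{\Omega_i}(x_i-\eta\nabla_if_i(x))$, using the current state $x$.

A round consists of $N$ iterations of (1), in a uniformly random order $\pi$. Each coalition uses the stepsize $\eta$ once and zero otherwise. The schedule is therefore round-based with $P=N$ and $h_i=\eta$.

**Remark 2.** The coalitions share the round clock and the value of $\eta$. They need no shared randomness, and they take no special action when an event occurs.

## V. Convergence Analysis

We first treat a fixed membership and then allow events. Every game that occurs is assumed to satisfy the following conditions, with the same constants.

**Assumption 1.** On $\Omega$, the map $F$ is $L$-Lipschitz and satisfies $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ with $\mu>0$. Write $\kappa=L/\mu$.

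The NE then exists, is unique, and is characterized by $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$ [16].

**Assumption 2.** There are functions $g_i$ on $\Omega_i$ with $L$-Lipschitz gradients and a number $\gamma\in[0,L]$ such that, for every feasible $x_{-i}$, the map $x_i\mapsto\nabla_if_i(x_i,x_{-i})-\nabla g_i(x_i)$ is $\gamma$-Lipschitz.

**Remark 3.** Assumption 1 implies Assumption 2 with $g_i=0$ and $\gamma=L$. We say that the curvature is *separable* if $\gamma=0$ is possible. This is the case when
$$f_i=g_i(x_i)+\langle x_i,u_i(x_{-i})\rangle+v_i(x_{-i}),$$
where $u_i$ may be nonlinear. Examples are all quadratic games, including the connecting control game simulated in [5], and Cournot games with linear prices and smooth convex costs.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and no event occurs. If*
$$0<\eta L\le\frac{c}{\sqrt\kappa+\ln N+\gamma/\mu},$$
*then there is a function $V$ on $\Omega$ such that one round $x\mapsto x^+$ of Algorithm 1 satisfies*
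$$\|x-x^*\|^2\le V(x)\le(1+C\eta L)\|x-x^*\|^2,\qquad \mathbb E\,V(x^+)\le(1-c\eta\mu)V(x).$$
*With the largest such $\eta$, the mean squared error falls by a factor $\varepsilon\le\frac12$ in*
$$O\big((\kappa^{3/2}+\kappa\ln N+\kappa\gamma/\mu)\log(1/\varepsilon)\big)$$
*rounds.*

*Proof.* See the Appendix.

For separable curvature and $\ln N\le\sqrt\kappa$, each coalition thus needs $O(\kappa^{3/2}\log(1/\varepsilon))$ gradients. The same holds whenever $\gamma\le L/\sqrt\kappa$.

The reason is that a random order makes all coalitions sample their rivals from one common distribution, as in Owen's formula for the Shapley value [17]. Monotonicity can be applied to that distribution. Each coalition's own decision lags behind it, but under separable curvature the effect of the lag telescopes.

The next result shows that the exponent $3/2$ is exact.

**Theorem 2.** *Let $N\ge2$, $B\ge1$ and $\kappa\ge2B$. Suppose a nonnegative round-based schedule with bound $B$ has convergence time $T$ on the unconstrained quadratic games that satisfy Assumption 1 and have two scalar decisions per coalition. Then, with $c_B>0$ depending only on $B$,*
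$$T\ge c_B\min\{\kappa^2,\ N\kappa^{3/2}\}.$$
*Moreover, some coalition takes on average at least $c_B\kappa^{3/2}$ nonzero steps per $T$ iterations.*

*Proof.* See the Appendix.

**Corollary 1.** *Fix $B\ge1$, and let $N\ge2$ and $\kappa\ge2B$. On the games with separable curvature that satisfy Assumption 1, the optimal convergence time of nonnegative round-based schedules with bound $B$ is $\Theta(\min\{\kappa^2,N\kappa^{3/2}\})$ iterations.*

*Proof.* The lower bound is Theorem 2. For the upper bound, use Theorem 1 if $N\le\sqrt\kappa$ and Remark 1 otherwise. ∎

We now allow events. They may be chosen by an adversary who knows the past and the order drawn for the current round. They may occur in the middle of a round.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the jump size is at most $b$, and the dwell time is at least $\tau\ge CN^2\kappa$. If $0<\eta L\le c/(\sqrt\kappa+N+\gamma/\mu)$, then Algorithm 1 satisfies, for all $t$,*
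$$\mathbb E\|e(t)\|\le C\exp(-c\eta\mu t/N)\,\|e(0)\|+Cb\Big(1+\frac{N}{\eta\mu\tau}\Big).$$
*If $b=0$, then also $\Pr(\sup_t\|e(t)\|>M\|e(0)\|)\le C/M$ for every $M>0$.*

*Proof.* See the Appendix.

For fixed $N$ and $\gamma=0$, the transient decays in $O(\kappa^{3/2})$ iterations. Order $\sqrt\kappa$ events may occur during that time. The following converse covers nonperiodic schedules, such as the exponential-interval schedule of [5] when used in (1) with steps at most $1/L$.

**Theorem 4.** *For each $M\ge1$ there is $c_M>0$ with the following property. Let $N\ge2$, $\kappa\ge12$, and let $\tau\le c_M\kappa$ be a positive integer. Take any schedule with $0\le\eta_i(t)\le1/L$. There is an open unconstrained quadratic game satisfying Assumption 1, with jump size $0$, dwell time at least $\tau$ and $e(0)\neq0$, for which one of the following occurs with probability at least $1/2$:*

- *$\|e(t)\|>M\|e(0)\|$ for some $t\le c_M\kappa^2$;*
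- *$\|e(t)\|>\frac12\|e(0)\|$ for all $t\le c_M\kappa^2$.*

*The adversary uses only its own random choices, the current state and the current stepsizes.*

*Proof.* See the Appendix.

Fix $N$, take $\gamma=b=0$, and let $M$ and $\kappa$ be large. By Theorem 3, Algorithm 1 avoids both alternatives with probability close to one once $\tau\ge CN^2\kappa$. The critical dwell time is therefore of order $\kappa$.

Finally, Theorem 2 fails without nonnegativity. The construction uses paired steps of opposite sign, an idea due to Shugart and Altschuler [10] in the zero-sum case. We add a random branch that makes the mean update an exact preconditioned extragradient step.

Let $N'\in\{N,N+1\}$ be even and let $p>0$. In each round, draw $s\in\{\pm1\}^{N'}$ uniformly subject to $\sum_is_i=0$. Put $d=2p\sqrt{N'-1}$. The three stepsizes of coalition $i$ are
$$\begin{cases}(p,\ ds_i,\ -ds_i)&\text{with probability }3/4,\\ (2p,\ 2p,\ -3p)&\text{with probability }1/4.\end{cases}\tag{2}$$
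All coalitions use the same branch, so this schedule needs shared randomness.

**Theorem 5.** *Consider a fixed unconstrained quadratic game satisfying Assumption 1. If $pL\le c/N$, then schedule (2) gives*
$$\mathbb E\|e(3k)\|^2\le2(1-p\mu)^k\|e(0)\|^2.$$
*With the largest such $p$, the convergence time is $O(N\kappa)$.*

*Proof.* See the Appendix.

## VI. Example

We give an exactly solvable example in place of a simulation. Two coalitions choose $x_1,x_2\in\mathbb C$, with
$$F_1=ax_1+wx_2,\qquad F_2=wx_1+ax_2,\qquad a=\mu+\delta,\quad w=-\delta-\mathrm i\omega,$$
where $\delta,\omega>0$. The Jacobian has the eigenvalue $\mu-\mathrm i\omega$. Simultaneous steps therefore require $\eta<2\mu/(\mu^2+\omega^2)$.

Alternating steps have characteristic polynomial $\zeta^2+\eta w\zeta-(1-\eta a)$. A root $\zeta=\exp(\mathrm i\phi)$ occurs exactly when $-\eta w=\eta a\cos\phi+\mathrm i(2-\eta a)\sin\phi$. For $0<\eta a<2$, stability is thus equivalent to
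$$\frac{\delta^2}{a^2}+\frac{\eta^2\omega^2}{(2-\eta a)^2}<1,$$
which is Young's ellipse from the theory of successive overrelaxation [18].

For $\delta=\omega=0.4$ and $\mu=10^{-4}$, the two stepsize limits are about $0.00125$ and $0.109$. They scale as $\mu$ and $\sqrt\mu$. Notably, increasing the damping $\delta$ lowers the second limit. The proof of Theorem 2 shows that this effect persists for every nonnegative round-based schedule.

## VII. Conclusion

For games with separable curvature and a fixed number of coalitions, nonnegative uncoordinated stepsizes lower the complexity of gradient play from $\kappa^2$ to $\kappa^{3/2}$. No nonnegative round-based schedule with bounded totals does better. In open games, the gain survives when the dwell time exceeds a threshold of order $\kappa$.

Two questions remain. We have not shown that the bound of Theorem 2 holds for arbitrary nonperiodic schedules in a fixed game. We have also not analyzed the errors introduced by a gradient tracker.

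## Appendix

By scaling, we take $L=1$ throughout, so $\mu=1/\kappa$. Symbols introduced in a proof are local to it.

### Proof of Theorem 1

Fix the state $x$ at the start of a round. Put $e=x-x^*$ and $\tilde F=F-F(x^*)$. Let $z_k$ be the state before the $k$th move, and define
$$\Delta=x^+-x,\quad e^+=e+\Delta,\quad \sigma^2=\mathbb E\|\Delta\|^2,\quad G=\sum_k\Pi_{\pi(k)}\tilde F(z_k),\quad u=G-\tilde F(x).$$
Let $\delta=\mathrm{Proj}_\Omega(x-\eta F(x))-x$ be the simultaneous step, which is deterministic. Let $H=\sum_{r\le N}1/r$. The stepsize condition makes $\eta H$ and $\eta(\eta+\gamma)/\mu$ as small as we wish.

**Step 1: sampling estimates.** Put $r_k=N-k+1$. Suppose $w_k$ is determined by $\pi(1),\dots,\pi(k-1)$. Given these indices, $\pi(k)$ is uniform on $r_k$ slots. Hence, for any deterministic vector $a$,
$$\mathbb E\|\Pi_{\pi(k)}w_k\|^2\le\frac{\mathbb E\|w_k\|^2}{r_k},\qquad \mathbb E\big[\|a_{\pi(k)}\|\,\|\Pi_{\pi(k)}w_k\|\big]\le\|a\|\Big(\frac{\mathbb E\|w_k\|^2}{Nr_k}\Big)^{1/2}.\tag{3}$$
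The second bound follows from the first by Cauchy–Schwarz.

Apply (3) to $w_k=F(z_k)-F(x)$, whose norm is at most $\|\Delta\|$. Together with nonexpansiveness of the projection, this gives
$$\mathbb E\|u\|^2\le H\sigma^2,\qquad \mathbb E\sum_i\|a_i\|\|u_i\|\le2\|a\|\sigma,\qquad \|\Delta_i-\delta_i\|\le\eta\|u_i\|.\tag{4}$$
In particular, $\|\delta\|\le2\sigma$.

Let $\hat z_k=x+\sum_{l<k}\Pi_{\pi(l)}\delta$ and $\hat G=\sum_k\Pi_{\pi(k)}\tilde F(\hat z_k)$. By (3) and (4),
$$\mathbb E\|z_k-\hat z_k\|^2\le\eta^2\sigma^2\sum_{l<k}\frac1{r_l}\le\eta^2\sigma^2\ln\frac N{r_k}.$$
Apply (3) again, now to $w_k=F(z_k)-F(\hat z_k)$. Since $\ln s\le2\sqrt s$,
$$|\mathbb E\langle a,G-\hat G\rangle|\le\eta\sigma\|a\|\sum_{r\le N}\Big(\frac{\ln(N/r)}{Nr}\Big)^{1/2}\le C\eta\sigma\|a\|.\tag{5}$$

**Step 2: a common sampling distribution.** Let $\theta$ be an additional independent uniform time. Put $\chi_j=\mathbf 1\{\theta_j<\theta\}$ and $w=x+\sum_j\chi_j\Pi_j\delta\in\Omega$. The family $(\chi_j)_{j\ne i}$ has the same law as $(\mathbf 1\{\theta_j<\theta_i\})_{j\ne i}$. Therefore
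$$\mathbb E\hat G_i=\mathbb E\tilde F_i(w-\chi_i\Pi_i\delta).$$
Let $g=\sum_ig_i$. Assumption 2 and $\mathbb E\chi_i=\frac12$ yield
$$\Big\|\mathbb E\hat G-\mathbb E\tilde F(w)+\tfrac12\big(\nabla g(x+\delta)-\nabla g(x)\big)\Big\|\le\gamma\|\delta\|.\tag{6}$$
Put $\bar e=e+\delta/2=\mathbb Ew-x^*$. Since $\|w-\mathbb Ew\|=\|\delta\|/2$, Assumption 1 gives
$$\begin{aligned}\langle\bar e,\mathbb E\tilde F(w)\rangle&=\mathbb E\langle w-x^*,\tilde F(w)\rangle-\mathbb E\langle w-\mathbb Ew,F(w)-F(\mathbb Ew)\rangle\\&\ge\mu\|\bar e\|^2-\tfrac14\|\delta\|^2.\end{aligned}\tag{7}$$

Define $R(x)=g(x^*)-g(x)+\langle\nabla g(x),x-x^*\rangle$. Then $|R(x)|\le\frac12\|e\|^2$ and
$$\big|R(x^+)-R(x)-\langle e,\nabla g(x^+)-\nabla g(x)\rangle\big|\le\tfrac12\|\Delta\|^2.$$
By (4), it follows that
$$\big|\mathbb ER(x^+)-R(x)-\langle\bar e,\nabla g(x+\delta)-\nabla g(x)\rangle\big|\le C(\sigma^2+\eta\sigma\|e\|).$$
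Also by (4),
$$|\mathbb E\langle\Delta-\delta,G\rangle|=|\mathbb E\langle\Delta-\delta,\tilde F(x)+u\rangle|\le2\eta\sigma\|e\|+\eta H\sigma^2.$$
Combining these bounds with (5)–(7), we obtain
$$\mathbb E\langle e+\tfrac12\Delta,G\rangle\ge\tfrac\mu2\|e\|^2-\tfrac12\big(\mathbb ER(x^+)-R(x)\big)-C\sigma^2-C(\eta+\gamma)\sigma\|e\|.\tag{8}$$

**Step 3: the constraints.** Let $\psi(y)=\langle F(x^*),y-x^*\rangle$ on $\Omega$, and $\psi=+\infty$ elsewhere. This function is convex and nonnegative, and $\psi(x^*)=0$. The optimality conditions of the projections say that
$$n^+:=-\Delta/\eta-G\in\partial\psi(x^+).$$
Choose any $n\in\partial\psi(x)$. Put $v=\eta(\tilde F(x)+n)$ and $v^+=\eta(\tilde F(x^+)+n^+)$. Then $v^++\Delta=\eta\rho$, where $\rho=F(x^+)-F(x)-u$. By (4), $\mathbb E\|\rho\|^2\le4H\sigma^2$, so
$$\mathbb E\|v^++\Delta\|^2\le4\eta\sigma^2,\qquad \mathbb E\|v^+\|^2\le\tfrac54\sigma^2.\tag{9}$$

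Convexity gives $\langle e^+,n^+\rangle\ge\psi(x^+)\ge\max\{0,\langle\Delta,n\rangle\}$. Thus
$$\begin{aligned}\|e^+\|^2-\|e\|^2+2\eta\langle e+\tfrac12\Delta,G\rangle&=-\eta\langle2e^+-\Delta,n^+\rangle\\&\le\eta\langle\Delta,n^+-n\rangle\\&\le\langle\Delta,v^+-v\rangle\\&\le\tfrac12\|v^++\Delta\|^2-\tfrac12\|v^+\|^2+\tfrac12\|v\|^2.\end{aligned}$$
The third line uses monotonicity of $F$. Let $\Phi=\|e\|^2-\eta R(x)+\frac12\|v\|^2$, and let $\Phi^+$ be its value at $(x^+,v^+)$. By (8) and (9),
$$\mathbb E\Phi^+\le\Phi-\eta\mu\|e\|^2+C\eta\sigma^2+C\eta(\eta+\gamma)\sigma\|e\|.\tag{10}$$

We also need a cruder inequality. Since $\langle e^+,\tilde F(x^+)+n^+\rangle\ge0$,
$$\|e^+\|^2=\|e\|^2-\|\Delta\|^2+2\langle e^+,\Delta\rangle\le\|e\|^2-\|\Delta\|^2+2\eta\langle e^+,\rho\rangle.$$
By (4), $\mathbb E\langle e^+,\rho\rangle\le3\sigma\|e\|+2\sqrt H\sigma^2$. Young's inequality gives
$$\mathbb E\|e^+\|^2\le(1+C\eta^2)\|e\|^2-\tfrac34\sigma^2.\tag{11}$$

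**Step 4: the Lyapunov function.** Put $W=\Phi+\lambda\|e\|^2$ with $\lambda=K(\eta+\gamma)$, where $K$ is a large absolute constant. The last term of (10) is at most $(\eta+\gamma)\sigma^2+C\eta^2(\eta+\gamma)\|e\|^2$. Add $\lambda$ times (11) to (10), and use that $\eta(\eta+\gamma)/\mu$ is small. This gives
$$\mathbb EW^+\le W-\tfrac12\eta\mu\|e\|^2-\eta\sigma^2.$$
Since $\mathbb EW^+\le C(\|e\|^2+\sigma^2)$, we get $(1+c\eta\mu)\mathbb EW^+\le W$ for every choice of $n$.

Independently of $n$, (9) and (11) give
$$(1+c\eta\mu)\mathbb EW^+\le(1+\lambda)(1+C_1\eta)\|e\|^2$$
for an absolute constant $C_1$. Define
$$V(x)=\frac{\min\big\{(1+\lambda)(1+C_1\eta)\|e\|^2,\ \inf_{n\in\partial\psi(x)}W\big\}}{1+\lambda-\eta/2}.$$
Then $\|e\|^2\le V(x)\le(1+C\eta)\|e\|^2$. Also $V(x^+)\le W^+/(1+\lambda-\eta/2)$, so $(1+c\eta\mu)\mathbb EV(x^+)\le V(x)$. ∎

### Proof of Theorem 2

On the game $F(x)=\mu x$, one round multiplies $x_i$ by at least $1-\mu h_i\ge\exp(-2\mu h_i)$. Hence
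$$T/P\ge1/(4\mu h_{\min}),\qquad h_{\min}=\min_ih_i.\tag{12}$$
If $h_{\min}\le C_B\mu$ for a constant $C_B$ depending only on $B$, both claims follow from (12). Otherwise, we show that every pair of coalitions, labelled so that $h_1\le h_2$, satisfies
$$\mathbb E\sum_t\eta_1^3\le C_B\mu h_1,\qquad \mathbb E\sum_t\eta_1\eta_2\le C_B\mu h_2.\tag{13}$$
All sums over $t$ run over one round, $0\le t<P$.

**Step 1: the game.** Let $\delta_0$ be a small absolute constant, and put
$$\omega=\delta_0^2/B,\quad r=\sqrt{h_1/h_2},\quad \delta=\delta_0r,\quad \nu=\mu/(\omega r),\quad \ell=\omega rh_2.$$
Then $\ell\le\delta_0\delta$. We may assume $\nu\le\delta_0\delta$, since otherwise $h_1=r^2h_2\le C_B\mu$.

For $x_1,x_2\in\mathbb C$, let $F(x)=\Lambda^{1/2}J\Lambda^{1/2}x$, where
$$\Lambda=\mathrm{diag}(\omega/r,\ \omega r),\qquad J=\begin{pmatrix}\nu+\delta&-\delta-\mathrm i\\-\delta-\mathrm i&\nu+\delta\end{pmatrix}.$$
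The diagonal entries are real, so $F$ comes from a quadratic game. The norm is at most $1$. The Hermitian part is at least $\nu\omega rI=\mu I$. Every other coalition has $F_j=\mu x_j$ and starts at zero.

In the coordinates $X=\Lambda^{1/2}x$, the operator is $J$ and the two stepsizes are
$$m+d=\omega\eta_1/r,\qquad m-d=\omega r\eta_2.$$
Thus $|d_t|\le m_t$, $\sum_tm_t=\ell$ and $\sum_td_t=0$. Put $s=(X_1+X_2)/2$ and $\xi=(X_1-X_2)/2$. Writing $\Delta$ for the change in one iteration,
$$\Delta s=-m\lambda_+s-d\lambda_-\xi,\qquad \Delta\xi=-m\lambda_-\xi-d\lambda_+s,\tag{14}$$
where $\lambda_+=\nu-\mathrm i$ and $\lambda_-=\nu+2\delta+\mathrm i$.

**Step 2: an indefinite energy.** Let $Q=|s|^2-|\xi|^2$ and $p=\mathrm{Re}(\bar s\xi)$. Direct expansion of (14) gives
$$\Delta Q=-2\nu mQ+4\delta(m|\xi|^2-dp)+(m^2-d^2)\big(|\lambda_+s|^2-|\lambda_-\xi|^2\big),\tag{15}$$
$$\Delta p=2m\,\mathrm{Im}(\bar s\xi)+md|s|^2+O\big(m(\delta|s||\xi|+\nu|s|^2+|\xi|^2)\big).\tag{16}$$

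Define $y_{t+1}=y_t+d_t$. Choose the deterministic value $y_0$ so that
$$\mathbb E\sum_tm_t(y_t+y_{t+1})=0.\tag{17}$$
Then $y_P=y_0$ and $|y_t|\le\ell$. Put $U=Q+4\delta y_0p$. Summation by parts in (15) yields
$$U_P-U_0=4\delta S-2\nu\sum_tm_tQ_t+\sum_t(m_t^2-d_t^2)\big(|\lambda_+s_t|^2-|\lambda_-\xi_t|^2\big),\tag{18}$$
where
$$S=\sum_t\big(m_t|\xi_t|^2+y_{t+1}\Delta p_t\big).$$

**Step 3: estimating one round.** Fix the initial state and define
$$z=\xi_0-\mathrm iy_0s_0,\qquad A=|s_0|+|z|,$$
$$Y=\sum_tm_t(y_t^2+y_{t+1}^2),\qquad \Gamma=\sum_t(m_t^2-d_t^2),$$
$$D=\ell|z|^2+Y|s_0|^2,\qquad D'=D+\nu\ell A^2.$$
Since $Y\le2\ell^3$, we have $YA^2\le CD$. By (14), $|s_t|+|\xi_t|\le CA$ and $|s_t-s_0|\le C\ell A$.

The variable $\zeta_t=\xi_t-\mathrm iy_ts_t$ starts at $z$ and obeys
$$\Delta\zeta_t=-m_t\lambda_-\xi_t-d_t\nu s_t-\mathrm iy_{t+1}\Delta s_t.$$
Hence $|\Delta\zeta_t|\le Cm_t\big(|\zeta_t|+(|y_t|+|y_{t+1}|+\nu)A\big)$. Gronwall's inequality and Cauchy–Schwarz give
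$$\max_t|\zeta_t-z|\le C\big(\ell|z|+(\sqrt{\ell Y}+\nu\ell)A\big).$$
Consequently,
$$\sum_tm_t|\xi_t-z-\mathrm iy_ts_0|^2\le C\ell^2D',\qquad \sum_tm_t|\xi_t|^2\le CD'.\tag{19}$$

Insert (16) into $S$. By (19) and Cauchy–Schwarz, the remainder in (16) contributes $O(\delta D')$. Replacing $s_t$ by $s_0$ and $\xi_t$ by $z+\mathrm iy_ts_0$ in the other terms costs $O(\ell D')$. Using $d_t=y_{t+1}-y_t$, we find
$$\begin{aligned}S={}&\ell|z|^2+2\,\mathrm{Im}(\bar s_0z)\sum_tm_t(y_t+y_{t+1})\\&+|s_0|^2\sum_tm_t(y_t^2+y_ty_{t+1}+y_{t+1}^2)+O(\delta D').\end{aligned}$$
The second term has mean zero by (17), and the third is at least $\frac12Y|s_0|^2$. Thus $\mathbb ES\ge\frac12\mathbb ED-C\delta\,\mathbb ED'$.

The last sum in (18) is at least $\frac12\Gamma|s_0|^2-C\ell D'$, and the middle term is $O(\nu\ell A^2)$. Recall that $\ell,\nu\le\delta_0\delta$ and $\delta\le\delta_0$. For small $\delta_0$, the terms in $|z|^2$ have a nonnegative total, and
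$$\mathbb E[U_P-U_0]\ge|s_0|^2\big(\mathbb E[\delta Y+\tfrac12\Gamma]-C\nu\ell\big).\tag{20}$$

Suppose the bracket in (20) is nonnegative. The rounds are i.i.d., so $U$ is then a submartingale from round to round. Starting from $s=1$ and $\xi=0$, we get $\mathbb EU\ge1$ forever. This contradicts mean-square convergence. Hence
$$\mathbb E[\delta Y+\Gamma]\le C\nu\ell=C\mu h_2.$$

Now $\Gamma=\omega^2\sum_t\eta_1\eta_2$, which gives the second bound in (13). Also $m^3=m(m^2-d^2)+md^2$, so $\sum_tm_t^3\le\ell\Gamma+2Y$. Since $\omega\eta_1/r\le2m$,
$$\delta_0\omega^3r^{-2}\,\mathbb E\sum_t\eta_1^3\le C\mu h_2.$$
As $r^2h_2=h_1$, this is the first bound in (13).

**Step 4: counting iterations.** Discard a coalition with the largest total, leaving $n=N-1$ coalitions. Each of them satisfies the first bound in (13). By Cauchy–Schwarz, $\mathbb E\sum_t\eta_i^2\le C_B\sqrt\mu\,h_i$. Since $\sum_t\eta_i/h_i=1$,
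$$\frac{n^2}P\le\mathbb E\sum_t\Big(\sum_i\frac{\eta_i(t)}{h_i}\Big)^2\le C_B\frac{n\sqrt\mu+n^2\mu}{h_{\min}}.$$
With (12), this proves the bound on $T$.

Let $k$ be the number of nonzero steps in a round of a coalition with total $h_{\min}$. The sum of their cubes is at least $h_{\min}^3/k^2$. Jensen's inequality and (13) give $\mathbb Ek\ge c_Bh_{\min}\sqrt\kappa$. Multiplying by (12) proves the last claim. ∎

### Proof of Theorem 3

Let $U=\sqrt V$, where $V$ belongs to the current game. Consider one round, and let $U'$ be the value that $U$ would have at its end if no event occurred. Theorem 1 gives $\mathbb EU'\le qU$ with $q=1-c\eta\mu$. All expectations in this one-round argument are conditional on the past.

A single move in any game multiplies $\|e\|$ by at most $1+\eta$, because $x_i^*=\mathrm{Proj}_{\Omega_i}(x_i^*-\eta F_i(x^*))$. In the notation of the proof of Theorem 1, every order satisfies
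$$\|\Delta-\delta\|\le\eta\sqrt N\|\Delta\|\le3\eta\sqrt N\|e\|.$$
Combine these facts with $\|e\|\le U\le(1+C\eta)\|e\|$. For $a=C_1N\eta$ with a suitable absolute constant $C_1$, we obtain two bounds:

- The values of $U'$ for any two orders differ by at most $aU$.
- If the round contains $j\ge1$ events, its actual final value satisfies $U^+\le(1+a)(U+jb)$.

Let $p$ be the probability that the round contains an event. The first bound gives
$$\mathbb E[U'\mathbf 1\{j=0\}]\le(1-p)qU+paU.$$
For $a\le1/8$, we have $a+(1+a)/(1+4a)\le1-a\le q$. Therefore
$$\mathbb E\big[(1+4a)^{-j}U^+\big]\le qU+Cb\,\mathbb Ej.\tag{21}$$

Group the rounds into blocks of $K=\lceil C_2N\kappa\rceil$. Choose $C_2$ so that $q^{-K/2}\ge(1+4a)^4$. For small enough $N\eta$, also $q^{-K/2}\le2$. The dwell time condition ensures that each block contains at most four events.

After round $k$, let $l_k$ be the number of completed rounds in the current block, and let $i_k$ be the number of events in them. Put
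$$Z_k=(1+4a)^{4-i_k}q^{-l_k/2}U_k.$$
Then $U_k\le Z_k\le CU_k$. Resetting both counters at the end of a block does not increase $Z_k$. By (21),
$$\mathbb E[Z_{k+1}\mid\text{past}]\le\sqrt q\,Z_k+Cb\,\mathbb E[j_k\mid\text{past}],$$
where $j_k$ counts the events in the intervening round.

The dwell time condition gives $\sum_{l<k}q^{(k-1-l)/2}j_l\le C(1+N/(\eta\mu\tau))$. Within the round that follows, $\|e(t)\|\le2(Z_k+4b)$. Iterating proves the first claim. If $b=0$, then $Z_k$ is a nonnegative supermartingale, and its maximal inequality proves the second. ∎

### Proof of Theorem 4

Let $x_1,x_2\in\mathbb C$ start at $(1,1)$. All other coalitions have $F_j=\mu x_j$ and start at zero. For $\sigma\in\{0,\pm1\}$, consider the quadratic game
$$F_1=\mu x_1-\tfrac12(\sigma+\mathrm i)x_2,\qquad F_2=\mu x_2+\tfrac12(\sigma-\mathrm i)x_1.$$
It satisfies Assumption 1 and has its NE at $0$.

Normally $\sigma=0$. During a *visit*, an extra agent is present for one iteration and changes $\sigma$ to $\pm1$. Its own decision is decoupled and stays at its equilibrium value $0$. The jump size is therefore $0$.

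Put $Q=\mathrm{Re}(x_1\bar x_2)\le\frac12\|x\|^2$ and $a_j=1-\mu\eta_j$. One iteration gives
$$Q^+=\begin{cases}\big(a_1a_2+\tfrac14\eta_1\eta_2\big)Q,&\sigma=0,\\ a_1a_2Q+\sigma\Xi,&\sigma=\pm1,\end{cases}\tag{22}$$
where
$$2\Xi=a_2\eta_1|x_2|^2-a_1\eta_2|x_1|^2+\eta_1\eta_2\,\mathrm{Im}(x_2\bar x_1).$$

Let $m_t=\max\{\eta_1(t),\eta_2(t)\}$ and $\theta=1/(400M^4)$. Call iteration $t$ *lopsided* if $\min\{\eta_1(t),\eta_2(t)\}\le\theta m_t$, and *balanced* otherwise.

The adversary divides time into blocks of $\tau$ iterations and independently selects one uniform iteration in each block. If the selected iteration is lopsided, it makes a visit with $\sigma\Xi=|\Xi|$. Every window of length $\tau$ then contains at most four events.

Condition on the schedule. Let $t^*$ be the first time at which $\sum_{t<t^*}m_t\ge\kappa/4$, possibly infinite. Any product of the factors $a_1a_2$ before $t^*$ is at least $1-2\mu(\kappa/4+1)\ge1/3$. By (22), $Q\ge1/3$ up to time $t^*$, so $\|x(t)\|>\frac12\|x(0)\|$. If $t^*>c_M\kappa^2$, the second alternative holds.

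Suppose instead that $t^*\le c_M\kappa^2$ and $\|x(t)\|\le M\|x(0)\|$ for all $t\le t^*$. Then $Q\le M^2$ and
$$1/(18M^2)\le|x_j|^2\le2M^2.$$
At each visit, these bounds give $|\Xi|\ge m_t/(50M^2)$. At each balanced iteration, $\frac14\eta_1\eta_2Q\ge\theta m_t^2/12$. Summing the gains in (22) over $t<t^*$ yields
$$M^2\ge\frac\theta{36}\sum_{\text{balanced}}m_t^2+\frac1{150M^2}\sum_{\text{visits}}m_t.\tag{23}$$

The values $m_t$ sum to at least $\kappa/8$ over the balanced iterations or over the lopsided ones.

- In the first case, Cauchy–Schwarz shows that the first sum in (23) is at least $1/(64c_M)$.
- In the second case, the second sum has mean at least $\kappa/(8\tau)\ge1/(8c_M)$. It is a sum of independent variables in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality, it is at least $1/(16c_M)$ with probability at least $1-32c_M$.

For small enough $c_M$, inequality (23) therefore fails with probability at least $1/2$. When it fails, the first alternative holds. ∎

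### Proof of Theorem 5

Write $F(x)=J(x-x^*)$, and let $D$ be the block diagonal part of $J$. Its blocks are Hessians, so $D$ is symmetric and $0\preceq D\preceq I$.

Let $S=\sum_{i\le N}s_i\Pi_i$. Since $\mathbb Es_is_j=-1/(N'-1)$ for $i\ne j$,
$$d^2\,\mathbb E[SJS]=4p^2(N'D-J).$$
One round multiplies $e$ by a random matrix $\Phi$. In the two branches of (2), it equals
$$(I-d^2SJSJ)(I-pJ)\qquad\text{and}\qquad(I-2pJ)^2(I+3pJ),$$
respectively. The polynomial identity
$$\tfrac34(1+4z^2)(1-z)+\tfrac14(1-2z)^2(1+3z)=1-z+z^2$$
gives
$$\mathbb E\Phi=I-pAJ(I-pJ),\qquad A=I+3pN'D.$$
In both branches, $\|\Phi e-(e-pJe)\|\le CN'p^2\|Je\|$. Hence
$$\mathbb E\|\Phi e-\mathbb E\Phi e\|^2\le CN'^2p^4\|Je\|^2.\tag{24}$$

Let $\|e\|_*^2=\langle e,A^{-1}e\rangle$. For small $pN'$, this lies between $\frac12\|e\|^2$ and $\|e\|^2$. With $y=e-pJe$,
$$\begin{aligned}\|\mathbb E\Phi e\|_*^2&=\|e\|_*^2-2p\langle y,Jy\rangle-p^2\|Je\|^2+p^2\|J(e-y)\|^2+3p^3N'\langle Jy,DJy\rangle\\&\le\|e\|_*^2-2p\mu\|y\|^2-p^2(1-p^2-12pN')\|Je\|^2.\end{aligned}$$
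For small $pN'$, the last term absorbs the variance (24), and $2\|y\|^2\ge\|e\|^2$. Thus $\mathbb E\|\Phi e\|_*^2\le(1-p\mu)\|e\|_*^2$. Iterating over the independent rounds proves the theorem. ∎

## References

[1] M. Ye, G. Hu, and F. L. Lewis, "Nash equilibrium seeking for N-coalition noncooperative games," *Automatica*, vol. 95, 2018.

[2] M. Meng and X. Li, "On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information," *Automatica*, vol. 151, 2023.

[3] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," arXiv:2009.05445, 2020.

[4] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847, 2025.

[5] D. Lei, J. Wang, J. Liu, F. Xiao, and Y. Zheng, "Distributed Nash equilibrium seeking for open multi-coalition games: A mass-preserving gradient-tracking-based algorithm," arXiv:2610.08311, 2026.

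[6] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games," in *Proc. AISTATS*, 2020.

[7] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation," *SIAM J. Optim.*, vol. 33, 2023.

[8] G. Zhang, Y. Wang, L. Lessard, and R. Grosse, "Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization," in *Proc. AISTATS*, 2022.

[9] J. Lee, H. Cho, and C. Yun, "Fundamental benefit of alternating updates in minimax optimization," in *Proc. ICML*, 2024.

[10] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[11] T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta, "AltGDA achieves global O(1/T) ergodic convergence in matrix games," arXiv:2609.32995, 2026.

[12] Y. Wu, W. Zheng, Y. Cai, and H. Luo, "Accelerating min-max optimization via power-law stepsizes," arXiv:2606.01764, 2026.

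[13] R. Sun, Z.-Q. Luo, and Y. Ye, "On the efficiency of random permutation for ADMM and coordinate descent," arXiv:1503.06387, 2015.

[14] J. Hu, C. Sun, C. Bo, J. Wang, and Z. Wang, "Random reshuffling-based distributed Nash equilibrium seeking," arXiv:2604.02858, 2026.

[15] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE CDC*, 1999.

[16] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[17] G. Owen, "Multilinear extensions of games," *Management Science*, vol. 18, 1972.

[18] D. M. Young, *Iterative Solution of Large Linear Systems*. Academic Press, 1971.
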